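# An elementary approach to isotropic covariance functions on graphs with Euclidean edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Anderes, Møller and Rasmussen. The theorem says that a non-constant completely monotonic function of the resistance metric is strictly positive definite on every graph with Euclidean edges, and that the same holds for the geodesic metric on 1-sums of cycles and trees. In both cases, subtracting a matrix of distances from a large constant $M$ leaves a positive semi-definite matrix. Taylor's formula at $M$ then writes the proposed covariance matrix as a positive semi-definite matrix plus a strictly diagonally dominant one. The proof needs neither Bernstein's representation, Schoenberg's theorems nor reproducing kernel Hilbert spaces.

## 1. Introduction

A Gaussian model for data on a road or river network requires a covariance function defined along the edges as well as at the junctions. Anderes, Møller and Rasmussen (2020), henceforth AMR, showed that completely monotonic functions of a suitable distance provide such models. Their result covers the power exponential, Matérn, generalized Cauchy and Dagum classes, over restricted parameter ranges.

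The existing proofs show that the distance is a squared Hilbert space distance and then call on the theory of Bernstein and Schoenberg. In this paper we use the fact that, for the distances in question, any finite set of points can be placed on a *sphere*. This is hardly more difficult to check, and it allows one application of Taylor's formula to replace that theory. The Taylor polynomial is positive semi-definite, and the remainder supplies strict positive definiteness.

### 1.1. Graphs with Euclidean edges

The setting is that of AMR, with each edge coordinate translated to start at zero.

**Definition 1.** A *graph with Euclidean edges* $\mathcal G$ is a finite, simple, connected graph $(\mathcal V,\mathcal E)$ with the following additional structure.

(a) Each edge $e$ is a copy of an open interval $(0,\operatorname{len}(e))$, disjoint from $\mathcal V$ and from the other edges. The endpoints $0$ and $\operatorname{len}(e)$ are identified with the vertices $e^-$ and $e^+$ that $e$ joins.

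(b) No path from $e^-$ to $e^+$ is shorter than $\operatorname{len}(e)$.

The points of $\mathcal G$ are the vertices together with all points of the edges, and $t_u$ denotes the coordinate of a point $u\in e$. We speak of a *Euclidean tree* or a *Euclidean cycle* when $(\mathcal V,\mathcal E)$ is a tree or a cycle. The *1-sum* of two such graphs with exactly one common point is their union. A *finite sequential 1-sum* is obtained by repeating this operation finitely often.

### 1.2. Summary of main results

The geodesic metric $d_{G,\mathcal G}$ and the resistance metric $d_{R,\mathcal G}$ are recalled in Section 2. A symmetric kernel $K$ is *positive semi-definite* if $\sum_{i,j}a_ia_jK(u_i,u_j)\ge0$ for all distinct points $u_1,\dots,u_n$ and all $a\in\mathbb R^n$. It is *strictly positive definite* if, moreover, equality forces $a=0$.

**Definition 2.** A continuous function $C:[0,\infty)\to\mathbb R$ is *completely monotonic* if it is smooth on $(0,\infty)$ and $(-1)^kC^{(k)}\ge0$ there for $k=0,1,2,\dots$.

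Our objective is Theorem 1 of AMR.

**Theorem 1.** *Let $\mathcal G$ be a graph with Euclidean edges and let $C$ be completely monotonic and non-constant.*

(i) *The kernel $C(d_{R,\mathcal G}(u,v))$ is strictly positive definite on $\mathcal G$.*

(ii) *So is $C(d_{G,\mathcal G}(u,v))$, provided $\mathcal G$ is a finite sequential 1-sum of Euclidean cycles and trees.*

Both parts rest on one property of the metrics. By a *distance* on a set $X$ we mean a symmetric function $d:X\times X\to[0,\infty)$ which vanishes exactly on the diagonal.

**Definition 3.** A distance $d$ on $X$ is *spherical* if, for every finite $U\subset X$, there is a constant $M$ such that $M-d(u,v)$ is positive semi-definite on $U$.

Any larger constant then works as well, since non-negative constant kernels are positive semi-definite. To explain the name, write $M-d(u,v)=2\langle y_u,y_v\rangle$. The vectors $y_u$ then have equal norms, and $d(u,v)=\|y_u-y_v\|^2$.

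Theorem 1 is the combination of the next two statements.

**Theorem 2.** *On every graph with Euclidean edges, $d_{R,\mathcal G}$ is a spherical distance. On a finite sequential 1-sum of Euclidean cycles and trees, so is $d_{G,\mathcal G}$.*

**Theorem 3.** *If $d$ is a spherical distance on $X$ and $C$ is completely monotonic and non-constant, then $C(d(u,v))$ is strictly positive definite on $X$.*

Table 1 compares this route with the original one. Every entry in its last column is carried out below.

| Step | AMR | This paper |
|---|---|---|
| $d_{R,\mathcal G}$ separates points | Reproducing kernel Hilbert space, invariance under edge splitting, effective resistance | A covariance matrix is non-singular |
| Embedding of $d_{R,\mathcal G}$ | Schoenberg's embedding theorem | Completing a square |
| Cycles | Positive definiteness of exponentials on the circle | Overlap of two half circles |
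| Trees | $d_{G,\mathcal G}=d_{R,\mathcal G}$, from electrical network theory | An edge is a half circle |
| 1-sums | A proposition of Deza and Laurent | Adding two kernels |
| Passage to $C(d)$, with strictness | Bernstein's representation and Schoenberg's theorem on Hilbert space | Taylor's formula |

*Table 1. Ingredients of the two proofs of Theorem 1.*

The shortest earlier argument we know is that of Bolin and Simas (2026, Theorem 3), who treat a family of metrics containing $d_{R,\mathcal G}$. After identifying the metric through the Laplacian of a subdivided graph, they note that it is conditionally negative definite and apply the theorems of Bernstein and Schoenberg. Once these results are granted, the argument takes a few lines and gives the semi-definite form of part (i). The proof below assumes none of them, and it also covers strictness and part (ii).

The ingredients have well-known antecedents. The condition in Definition 3 is a standard characterization of spherical Euclidean distance matrices; see Alfakih (2019, Theorem 2.1) and the references therein. Fiedler showed that the effective resistances of a finite network are the squared edge lengths of a simplex, and he studied its circumsphere; see Devriendt (2020). Half circles go back to Lévy's construction of Brownian motion on the sphere. The geodesic part of Theorem 2 is a form of the known $\ell_1$ embedding of these graphs; see Deza and Laurent (1997) and Campbell et al. (2025).

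As a statement, Theorem 3 is a special case of Schoenberg (1938). Entrywise powers of Gram matrices are due to Schur (1911) and were used on spheres by Schoenberg (1942). Their convergence to the identity matrix is a familiar device for proving strictness; cf. Menegatto (1994). The remainder bound (7) comes from the classical proof that completely monotonic functions are analytic; see Widder (1941, Chapter IV). Our contribution is to read this bound as diagonal dominance of the remainder, and to combine it with Theorem 2. We have not seen this argument elsewhere.

### 1.3. Outline for the remainder of the paper

Section 2 contains only definitions. Theorem 2 is proved in Section 3, and Theorems 3 and 1 in Section 4. The Appendix, which is not used in these proofs, checks that AMR's definition of $d_{R,\mathcal G}$ agrees with the electrical one.

## 2. The geodesic and resistance metrics

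### 2.1. Geodesic metric

The distance $d_{G,\mathcal G}(u,v)$ is the length of a shortest path from $u$ to $v$, where paths may begin and end inside edges. It is positive when $u\ne v$.

Suppose $\mathcal G$ is the 1-sum of $\mathcal G_1$ and $\mathcal G_2$ at $x_0$. Let $\pi_k:\mathcal G\to\mathcal G_k$ fix the points of $\mathcal G_k$ and send all other points to $x_0$. A path can pass between the two summands only through $x_0$, so

$$
d_{G,\mathcal G}(u,v)=d_{G,\mathcal G_1}(\pi_1u,\pi_1v)+d_{G,\mathcal G_2}(\pi_2u,\pi_2v),\qquad u,v\in\mathcal G. \tag{1}
$$

### 2.2. Resistance metric

We follow the construction in Section 2.3 of AMR. Fix a vertex $u_o$, and let $L$ be the symmetric matrix with quadratic form

$$
z^TLz=z(u_o)^2+\sum_{e\in\mathcal E}\frac{(z(e^+)-z(e^-))^2}{\operatorname{len}(e)},\qquad z\in\mathbb R^{\mathcal V}. \tag{2}
$$

As the graph is connected, $L$ is strictly positive definite. Let $Z_\mu$ have the law $\mathcal N(0,L^{-1})$ on $\mathcal V$, and extend it linearly along each edge.

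Let $B_e$, $e\in\mathcal E$, be Brownian bridges on $[0,\operatorname{len}(e)]$, independent of each other and of $Z_\mu$. Thus

$$
\operatorname{cov}(B_e(s),B_e(t))=\min(s,t)-\frac{st}{\operatorname{len}(e)}. \tag{3}
$$

Put $Z_e(u)=B_e(t_u)$ for $u\in e$, and $Z_e(u)=0$ elsewhere. The resistance metric is defined by

$$
d_{R,\mathcal G}(u,v)=\operatorname{var}(Z_{\mathcal G}(u)-Z_{\mathcal G}(v)),\qquad Z_{\mathcal G}=Z_\mu+\sum_{e\in\mathcal E}Z_e. \tag{4}
$$

No property of $d_{R,\mathcal G}$ beyond this definition will be assumed.

## 3. Spherical embedding of $d_{R,\mathcal G}$ and $d_{G,\mathcal G}$

**Proof of Theorem 2.** *The resistance metric.* Let $U\subset\mathcal G$ be finite. By enlarging it, we may assume $\mathcal V\subset U$. We first check that the covariance matrix $\Sigma$ of $(Z_{\mathcal G}(u))_{u\in U}$ is non-singular.

Suppose $a^T\Sigma a=0$. By independence, $\sum_ua_uZ_\mu(u)$ and each $\sum_ua_uZ_e(u)$ have variance zero. Hence, for each edge $e$, the function

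$$
t\mapsto\sum_{u\in U\cap e}a_u\operatorname{cov}(B_e(t_u),B_e(t))
$$

vanishes identically. By (3), its slope jumps by $-a_u$ at $t_u$. So $a$ is supported on $\mathcal V$. There $Z_\mu$ has the non-singular covariance matrix $L^{-1}$, and therefore $a=0$.

In particular, $d_{R,\mathcal G}(u,v)>0$ for $u\neq v$, so $d_{R,\mathcal G}$ is a distance. Let $\lambda>0$ be the smallest eigenvalue of $\Sigma$, let $w=(\Sigma_{uu})_{u\in U}$, and let $\mathbf 1$ be the vector of ones. By (4), $d_{R,\mathcal G}(u,v)=w_u+w_v-2\Sigma_{uv}$. For $M>0$ and $a\in\mathbb R^U$, completing the square in $\mathbf 1^Ta$ gives

$$
\begin{aligned}
\sum_{u,v\in U}a_ua_v\big(M-d_{R,\mathcal G}(u,v)\big)
&=M(\mathbf 1^Ta)^2-2(\mathbf 1^Ta)(w^Ta)+2a^T\Sigma a\\
&\ge 2a^T\Sigma a-\frac{(w^Ta)^2}{M}
\;\ge\;\Big(2\lambda-\frac{\|w\|^2}{M}\Big)\|a\|^2 .
\end{aligned}
$$

This is non-negative once $M\ge\|w\|^2/(2\lambda)$.

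*The geodesic metric.* A Euclidean cycle is isometric to a circle, of circumference $\omega$ say. If $A_u$ is the half circle with midpoint $u$, then

$$
\frac\omega2-d_{G,\mathcal G}(u,v)=\operatorname{len}(A_u\cap A_v)=\int I_{A_u}I_{A_v}, \tag{5}
$$

where $I$ denotes an indicator function. The right side is an inner product, and hence positive semi-definite. So cycles are spherical. So is a single closed edge, being isometric to a half circle.

If $\mathcal G$ is the 1-sum of $\mathcal G_1$ and $\mathcal G_2$, then by (1) the kernel $M_1+M_2-d_{G,\mathcal G}(u,v)$ is the sum of the two kernels $M_k-d_{G,\mathcal G_k}(\pi_ku,\pi_kv)$. Hence 1-sums preserve sphericity. A tree is a sequential 1-sum of its closed edges, so the assertion follows by induction. $\square$

## 4. Isotropic covariance functions with respect to spherical distances

**Proof of Theorem 3.** Let $u_1,\dots,u_n\in X$ be distinct, and write $d_{ij}=d(u_i,u_j)$. Choose $M>\max_{i,j}d_{ij}$ such that the matrix $(M-d_{ij})$ is positive semi-definite. Put

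$$
q=\max_{i\ne j}\,(1-d_{ij}/M)<1,
$$

with $q=0$ if $n=1$, and fix an integer $N\ge1$ such that $(n-1)q^N<1$.

Each function $C_k=(-1)^kC^{(k)}$ is non-negative on $(0,\infty)$. It is also non-increasing, because $C_k'=-C_{k+1}$. Define the continuous function $r$ on $[0,M]$ by

$$
C(t)=\sum_{k=0}^{N-1}\frac{C_k(M)}{k!}(M-t)^k+r(t). \tag{6}
$$

*The polynomial is positive semi-definite.* Write $M-d_{ij}=\langle y_i,y_j\rangle$ with $y_i\in\mathbb R^n$. Then $(M-d_{ij})^k=\langle y_i^{\otimes k},y_j^{\otimes k}\rangle$ is again a Gram matrix, and the coefficients in (6) are non-negative.

*The remainder is diagonally dominant.* For $0<t\le M$, Taylor's formula gives $r(t)=(M-t)^Ng(t)$, where

$$
g(t)=\frac1{(N-1)!}\int_0^1(1-s)^{N-1}\,C_N\big((1-s)M+st\big)\,\mathrm ds .
$$

Like $C_N$, the function $g$ is non-negative and non-increasing. By continuity of $r$, it tends to $r(0)/M^N$ as $t\downarrow0$. Therefore

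$$
0\le r(t)\le(1-t/M)^N\,r(0),\qquad 0\le t\le M. \tag{7}
$$

Moreover $r(0)>0$. Otherwise $r\equiv0$ by (7), so $C_N$ vanishes on $(0,M)$, and by monotonicity on $(0,\infty)$. Then $C$ is a polynomial with $0\le C\le C(0)$ on $[0,\infty)$, and so is constant, contrary to assumption.

By (7), $0\le r(d_{ij})\le q^Nr(0)$ for $i\ne j$. Discarding the polynomial in (6) and using $2|a_ia_j|\le a_i^2+a_j^2$, we obtain, for every non-zero $a\in\mathbb R^n$,

$$
\sum_{i,j}a_ia_jC(d_{ij})\;\ge\;\sum_{i,j}a_ia_j\,r(d_{ij})\;\ge\; r(0)\big(1-(n-1)q^N\big)\|a\|^2\;>\;0 .\qquad\square
$$

**Proof of Theorem 1.** Apply Theorem 3 to the two spherical distances provided by Theorem 2. $\square$

Notice that no derivative of $C$ is taken at zero. Radial profiles such as $\exp(-t^\alpha)$ with $0<\alpha<1$ therefore need no separate treatment.

The Hilbert space embeddings in Theorem 3 of AMR can also be read off. For $d_{R,\mathcal G}$ the embedding is $u\mapsto Z_{\mathcal G}(u)$, by (4). For $d_{G,\mathcal G}$ it is $u\mapsto I_{A_u}/\sqrt2$ on a cycle or an edge, by (5), and on a 1-sum one takes the orthogonal direct sum dictated by (1).

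## Appendix A. Agreement with effective resistance

The following fact is known; see Propositions 2 and 3 of AMR and Theorem 2 of Bolin and Simas (2026). We include a direct verification, so that Theorem 1(i) is established here under the electrical definition of resistance too. The calculation is the usual one for the Gaussian free field on a metric graph; cf. Lupu (2016).

**Proposition 1.** *Let $U$ be finite with $\mathcal V\subset U\subset\mathcal G$. Subdivide the edges at the points of $U$, and give each resulting segment a resistance equal to its length. For $u,v\in U$, the effective resistance between $u$ and $v$ in this network is $d_{R,\mathcal G}(u,v)$.*

**Proof.** Let $p_t$ be the $\mathcal N(0,t)$ density. By (2), the values of $Z_{\mathcal G}$ on $\mathcal V$ have density proportional to

$$
p_1(z(u_o))\prod_{e\in\mathcal E}p_{\operatorname{len}(e)}\big(z(e^+)-z(e^-)\big).
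$$

Given these values, $Z_{\mathcal G}$ consists of independent Brownian bridges between them. Let $0=t_0<\dots<t_m=\operatorname{len}(e)$ be the coordinates of the points of $U$ on the closed edge $e$, and let $z_0,\dots,z_m$ be the corresponding values. The conditional density of $z_1,\dots,z_{m-1}$ is

$$
\frac{\prod_{j=1}^m p_{t_j-t_{j-1}}(z_j-z_{j-1})}{p_{\operatorname{len}(e)}(z_m-z_0)} .
$$

When all these densities are multiplied, the denominators cancel. Hence $(Z_{\mathcal G}(u))_{u\in U}$ has the law $\mathcal N(0,L_U^{-1})$, where $L_U$ is the matrix (2) of the subdivided graph.

Put $b=\delta_u-\delta_v\in\mathbb R^U$ and $h=L_U^{-1}b$. Then $d_{R,\mathcal G}(u,v)=b^Th=h(u)-h(v)$. By (2), $h(u_o)=\mathbf 1^TL_Uh=\mathbf 1^Tb=0$, so the extra term at $u_o$ drops out of the equation $L_Uh=b$. What remains is Kirchhoff's law for the potential $h$ of a unit current from $u$ to $v$. The difference $h(u)-h(v)$ is, by definition, the effective resistance. $\square$
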